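# Sharp Scaling Laws for Exact Sign Descent and Optimally Tuned Gradient Descent on Linear Bigram Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunstner and Bach (2025) studied the linear bigram model with square loss and token frequencies $\pi_k\propto k^{-\alpha}$ on a vocabulary of size $d$. Under Zipf's law ($\alpha=1$), they found that relative error $\varepsilon$ takes $d^{1-\varepsilon}$ steps of gradient descent and $\sqrt{d/\varepsilon}$ steps of sign descent. The first result is for one constant step-size. The second is for a surrogate that replaces the oscillations of sign descent by a constant. We remove both restrictions and prove matching upper and lower bounds for every $\alpha>0$. Under Zipf's law, exact sign descent with its best constant step-size needs about $12\log 2/(\pi^2\varepsilon)$ steps, independently of $d$. The square-root law survives only at odd horizons. Gradient descent with its best step-size schedule needs $d^{(1-\varepsilon)/3}$ steps, times a constant that we compute, and no method that stays in the span of its gradients is faster. For $\alpha>1/2$, constant-step sign descent scales better than all such methods exactly when $\alpha$ is below the golden ratio.

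## 1 Introduction

The advantage of Adam over gradient descent on language models has been linked to the heavy tail of word frequencies (Kunstner et al., 2024). Kunstner and Bach (2025) made this link quantitative on a linear bigram model, by deriving scaling laws for gradient descent (GD) and for sign descent (SD), a common stand-in for Adam. Their laws leave two questions open. Does actual sign descent follow the law of the surrogate they analyze? And how much of the slowness of GD can momentum or a better step-size schedule remove?

We answer both questions, with the same model and the same assumption on the data. For SD, we track the oscillations exactly. For GD, we optimize over all methods that move in the span of past gradients. This is an extremal problem for polynomials on the discrete set $\{k^{-\alpha}\}$. We show that it converges to an extremal problem for entire functions.

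### 1.1 Contributions

1. We derive the scaling law of exact SD with the optimal constant step-size. For $\alpha>1/2$, it improves $\sqrt{d/\varepsilon}$ to the dimension-free $\varepsilon^{-\alpha/(2\alpha-1)}$.
2. We derive the scaling law of the best gradient-span method, with its leading constant, for every $\alpha>0$. It is attained by GD with a step-size schedule. For $\alpha=1$, we obtain a closed form that holds uniformly in $d$.
3. We determine which algorithm scales better. In contrast with the prediction of the surrogate, SD beats GD with step-size $1/\pi_1$ for every $\alpha$. Against the best gradient-span method, the threshold is $\alpha=(1+\sqrt5)/2$.

### 1.2 Overview of the results

The relative error is the excess loss divided by its initial value. A *gradient-span method* starts at zero and picks each iterate in the linear span of the earlier gradients. Examples are GD with any step-sizes, heavy ball, Nesterov's method and conjugate gradients. Define
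$$
g_\alpha=\int_0^1\frac{dv}{\sqrt{1-v^\alpha}},\qquad
c_\alpha=\frac{4\,g_\alpha^{-\alpha/2}}{\alpha+2},
$$
and, with $\psi(x)=\operatorname{dist}(x,2\mathbb Z)$,
$$
C_\alpha=\frac{\Gamma(1-\frac1\alpha)\Gamma(2-\frac1\alpha)}{\alpha\,\zeta(\alpha)}\Big(\frac{2}{c_\alpha}\Big)^{2-\frac2\alpha}\quad(\alpha>1),\qquad
\kappa_\alpha(\tau)=\frac1\alpha\int_\tau^\infty\frac{\psi(x)^2}{x^{1+1/\alpha}}\,dx\quad(\alpha>\tfrac12).
$$
We write $\gamma_{\mathrm E}$ for Euler's constant.

**Theorem 1.1 (Summary).** *On the linear bigram model with exponent $\alpha$, the least number $t$ of steps in which a gradient-span method reaches relative error $\varepsilon\in(0,1)$ satisfies*
$$
t\approx\begin{cases}
\Big(\dfrac{d^{\alpha/2}\log(1/\varepsilon)}{2c_\alpha}\Big)^{\frac2{\alpha+2}}&\text{if }\alpha<1,\\[2mm]
\big(\tfrac92\,e^{-(2+\varepsilon)\gamma_{\mathrm E}}\,d^{1-\varepsilon}\big)^{1/3}&\text{if }\alpha=1,\\[1mm]
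(C_\alpha/\varepsilon)^{\frac{\alpha}{(\alpha+2)(\alpha-1)}}&\text{if }\alpha>1.
\end{cases}
$$
*The least number $T$ of steps in which exact sign descent with a constant step-size does so satisfies*
$$
\begin{aligned}
T&\approx \tfrac1{\sqrt3}\big(\tfrac{\alpha}{1-\alpha}\big)^{\frac{\alpha}{1-2\alpha}}\,\varepsilon^{-\frac1{2-4\alpha}}&&\text{if }\alpha<\tfrac12,\\
T&=d^{\frac{1-\varepsilon}2+o(1)}&&\text{if }\alpha=\tfrac12,\\
T&\approx\Big(\frac{\kappa_\alpha(0)}{\zeta(2\alpha)\,\varepsilon}\Big)^{\frac{\alpha}{2\alpha-1}}&&\text{if }\alpha>\tfrac12,
\end{aligned}
$$
*and $\kappa_1(0)=2\log2$. Here $\approx$ means that the lower and upper limits of the ratio as $d\to\infty$ both tend to $1$ as $\varepsilon\to0$. The two middle cases hold as $d\to\infty$ for each fixed $\varepsilon$.*

The orders compare with the main theorem of Kunstner and Bach as follows.

| Regime | Kunstner and Bach (2025) | This paper, with matching lower bound |
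|---|---|---|
| GD, $\alpha<1$ | $d^\alpha\log(1/\varepsilon)$ | $d^{\alpha/(\alpha+2)}\log(1/\varepsilon)^{2/(\alpha+2)}$ |
| GD, $\alpha=1$ | $d^{1-\varepsilon}$ | $d^{(1-\varepsilon)/3}$ |
| GD, $\alpha>1$ | $\varepsilon^{-\alpha/(\alpha-1)}$ | $\varepsilon^{-\alpha/((\alpha+2)(\alpha-1))}$ |
| SD, $\alpha<1/2$ | $\varepsilon^{-1/(2-4\alpha)}$ (surrogate) | same order, exact dynamics |
| SD, $\alpha=1/2$ | $d^{(1-\varepsilon)/2}$ (surrogate) | same exponent, exact dynamics |
| SD, $\alpha>1/2$ | $\sqrt{d/\varepsilon}$ (surrogate) | $\varepsilon^{-\alpha/(2\alpha-1)}$, exact dynamics |

Their GD uses the step-size $1/\pi_1$, while ours uses the best schedule.

### 1.3 Related work

**Bigram models and sign descent.** Benhaim et al. (2026) treat the cross-entropy loss. Their SD result also rests on a model of the oscillations, as independent uniform variables, and they quote $\sqrt{d/\varepsilon}$ as the rate for the square loss. Yadav et al. (2025) study a softmax unigram model, and Enoch and Dohmatob (2026) add a capacity constraint to the bigram model. Kim et al. (2026) and Wang et al. (2026) give scaling laws for stochastic sign methods.

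**Optimal methods under power-law spectra.** The closest work to our GD result is that of Velikanov and Yarotsky (2024). They consider eigenvalues of order at most $k^{-\alpha}$, with initial loss $O(\lambda^{q})$ on the eigenvalues below $\lambda$, for some $q>0$. Conjugate gradients then has worst-case error $t^{-(\alpha+2)q}$. The upper bound goes back to Nemirovskiy and Polyak (1984). Hanke (1996) gave lower bounds for two eigenvalue exponents, and Velikanov and Yarotsky construct hard instances for general exponents. Chen et al. (2026) compare conjugate gradients with coordinate descent on power-law spectra.

The bigram model has $q=1-1/\alpha$, so the theory of Velikanov and Yarotsky already gives the order of our upper bound when $\alpha>1$. Its condition fails to hold uniformly in $d$ when $\alpha\le1$. The classical device of cancelling the top eigenvalues (Axelsson and Lindskog, 1986), which we reuse in Lemma A.6, still gives the right power of $d$ there. We add lower bounds on the bigram instance itself, the exact constants, and the limiting loss curves.

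**Potential theory and extremal polynomials.** Rakhmanov (1996) and Dragnev and Saff (1997) described polynomials on discrete sets through constrained equilibrium measures. Beckermann and Kuijlaars (2001) applied this theory to conjugate gradients, and we borrow their representation by an integral of Green functions. These results describe the error up to a factor $e^{o(t)}$, whereas the errors studied here are themselves $e^{o(t)}$. To reach the finer scale, we adapt two ideas from the study of Christoffel functions: localizing polynomials (Totik, 2000) and passing to a limit of exponential type (Máté et al., 1991; Lubinsky, 2008).

## 2 Problem setup

**Problem 2.1 (Linear bigram model with square loss).** A pair of tokens $(x,y)\in[d]^2$ has frequencies $\pi_i=\Pr(x=i)$ and $\pi_{j\mid i}=\Pr(y=j\mid x=i)$. Starting from $W_0=0$, minimize $\mathcal L_d(W)=\frac12\mathbb E\|W^\top e_x-e_y\|^2$ over $W\in\mathbb R^{d\times d}$.

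The minimizer is $W^*_{ij}=\pi_{j\mid i}$, and
$$
\mathcal L_d(W)-\mathcal L_d^*=\frac12\sum_{i=1}^d\pi_i\sum_{j=1}^d(W_{ij}-\pi_{j\mid i})^2.\tag{1}
$$

### 2.1 Modeling assumptions

Our only assumption is the data assumption of Kunstner and Bach. Write $H_{d,\alpha}=\sum_{k\le d}k^{-\alpha}$.

**Assumption 2.2 (Power-law data).** For some $\alpha>0$, $\pi_k=k^{-\alpha}/H_{d,\alpha}$. For every $i$, the vector $(\pi_{j\mid i})_j$ is a permutation of $(\pi_k)_k$.

### 2.2 Strategy for the analysis

Let $r_d^{\rm span}(t)$ be the least relative error of a gradient-span method after $t$ steps. Let $r_d^{\rm sign}(T)$ be the infimum, over constant step-sizes, of the relative error of SD after $T$ steps. We reduce each to a sum over token ranks, and then let $d$ and the horizon grow together. For gradient-span methods, the reduction is classical.

**Proposition 2.3.** *We have $r_d^{\rm span}(t)=S_d(t)/H_{d,\alpha}$, where*
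$$
S_d(t)=\min_{\deg p\le t,\ p(0)=1}\ \sum_{k=1}^dk^{-\alpha}p(k^{-\alpha})^2.\tag{2}
$$
*This error is attained by GD with a schedule of positive step-sizes depending only on $(\alpha,d,t)$.*

*Proof.* The gradient is $\Pi(W-W^*)$ with $\Pi=\operatorname{diag}(\pi_k)$. By induction, a gradient-span method has $W_t-W^*=-p(\Pi/\pi_1)W^*$ for some $p$ as in (2). The rows of $W^*$ have equal norms, so by (1) its relative error is the sum in (2) divided by $H_{d,\alpha}$.

If $t\ge d$, the polynomial $\prod_{k\le d}(1-k^\alpha\lambda)$ is optimal. If $t<d$, first-order optimality makes the minimizer orthogonal to all polynomials of degree less than $t$, for the measure $\sum_{k\le d}k^{-2\alpha}\delta_{k^{-\alpha}}$. It is therefore the $t$-th orthogonal polynomial of this measure and has $t$ positive roots. In both cases, GD realizes it by taking one step of size $1/(\pi_1\lambda)$ for each root $\lambda$. ∎

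## 3 Scaling laws for gradient descent

The natural time variable is
$$
N_t=c_\alpha\,t^{1+\alpha/2}.
$$
Let $\mathcal E$ be the set of even entire functions $F$ of exponential type at most $1$, with $F(0)=1$, that are real and of at most polynomial growth on $\mathbb R$. Define
$$
\Lambda_\alpha(\tau)=\inf_{F\in\mathcal E}\int_\tau^\infty F(w)^2\,w^{1-2/\alpha}\,dw .
$$
We use the standard notation $J_\omega,I_0,K_0$ for Bessel functions.

**Theorem 3.1 (Scaling for optimally tuned gradient descent).** *Under Assumption 2.2, the following hold as $t\to\infty$.*

1. *If $\alpha<1$ and $N_t/d^{\alpha/2}\to\tau\in(0,\infty)$, then*
$$
r_d^{\rm span}(t)\to r(\tau)=\tfrac{2(1-\alpha)}\alpha\,\tau^{2/\alpha-2}\Lambda_\alpha(\tau).
$$
*Moreover, $a_\alpha e^{-2\tau}\le r(\tau)\le4e^{-2\tau}$ for a constant $a_\alpha>0$.*

2. *If $\alpha=1$, then, uniformly in $d\ge1$,*
$$
H_{d,1}\,r_d^{\rm span}(t)=\frac{2K_0(\tau)}{I_0(\tau)}+o(1),\qquad\text{where }\tau=\sqrt{\frac{8t^3}{9d}}.
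$$

3. *If $\alpha>1$ and $N_t/d^{\alpha/2}\to0$, then $r_d^{\rm span}(t)\sim C_\alpha\,t^{-(\alpha+2)(\alpha-1)/\alpha}$.*

All three cases come from one limit. Call a sequence of pairs $(t,d)$ *admissible* if $t\to\infty$ and $N_t/d^{\alpha/2}\to\tau\in[0,\infty)$, with $\tau>0$ when $\alpha\le1$.

**Proposition 3.2.** *Along every admissible sequence, $N_t^{2-2/\alpha}S_d(t)\to\frac2\alpha\Lambda_\alpha(\tau)$.*

*Proof sketch.* The full proofs of both statements are in Appendix A. Write $F_t(w)=p(w^2/N_t^2)$. After rescaling, (2) is a Riemann sum for the integral that defines $\Lambda_\alpha$, so we must identify the possible limits of $F_t$.

A good polynomial spends a fraction $1/g_\alpha$ of its roots cancelling the largest eigenvalues. It spreads the others over the remaining spectrum, according to an explicit measure. By interpolating at eigenvalues distributed like this measure, we show that every limit of $F_t$ has exponential type at most $1$.

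Conversely, moving the spread roots slightly off the real axis gives polynomials that are bounded on the spectrum and converge to $\cos\theta w$, for any $\theta<1$. Combinations of these approximate every function in $\mathcal E$. ∎

For $\alpha=1$ and $1\ll t\ll d^{1/3}$, the theorem reads
$$
H_{d,1}\,r_d^{\rm span}(t)=\log\frac{9d}{2t^3}-2\gamma_{\mathrm E}+o(1).\tag{3}
$$
In effect, $t$ optimal steps learn the $t^3$ most frequent tokens, while $t$ constant steps learn $t$ of them.

## 4 Scaling laws for sign descent

### 4.1 Sign descent dynamics

Sign descent iterates $W_{t+1}=W_t-\eta\operatorname{sign}(\nabla\mathcal L_d(W_t))$, with $\operatorname{sign}(0)=0$. We use the normalized step-size $h=\eta/\pi_1$.

**Proposition 4.1.** *After $T\ge1$ steps, a weight with target $x\eta>0$ is at distance $\eta\,e_T(x)$ from it, where*
$$
e_T(x)=\begin{cases}x-T&\text{if }x\ge T,\\0&\text{if }x<T\text{ is an integer},\\ \psi(x-T)&\text{otherwise.}\end{cases}
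$$
*Consequently,*
$$
r_d^{\rm sign}(T)=\inf_{h>0}\frac{E_d(T,h)}{H_{d,2\alpha}},\qquad E_d(T,h)=h^2\sum_{k=1}^de_T(k^{-\alpha}/h)^2 .
$$

*Proof.* In units of $\eta$, the weight increases by one while it is below $x$. This gives the first case. Otherwise it reaches $\lceil x\rceil$ by time $T$, and stays there if $x$ is an integer. If not, it alternates between $\lceil x\rceil$ and $\lfloor x\rfloor$. At time $T$ it is at the one with the parity of $T$, which is the point of $T+2\mathbb Z$ nearest to $x$. The formula for the error follows from (1), since all rows have the same targets up to order. ∎

The surrogate of Kunstner and Bach sets $e_T(x)=1/2$ for $x<T$. For a small target $x\ll1$, the true value is $x$ when $T$ is even and $1-x$ when $T$ is odd. When $\alpha>1/2$ and $d$ is large, almost all targets are small, so the difference changes the scaling.

### 4.2 Scaling of the step-size

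A simple step-size already gives a dimension-free bound.

**Proposition 4.2.** *Let $\alpha>1/2$. For every $d$ and every even $T\ge2$, SD with $\eta=\pi_1/T$ has relative error at most $\frac{2\alpha}{2\alpha-1}T^{-(2-1/\alpha)}$. Under Zipf's law, this is $2/T$.*

*Proof.* Here $h=1/T$, so every $x=k^{-\alpha}/h$ is at most $T$ and $e_T(x)\le\psi(x)\le\min(x,1)$. Hence
$$
E_d(T,h)\le\int_0^\infty\min(v^{-\alpha},h)^2\,dv=\tfrac{2\alpha}{2\alpha-1}h^{2-1/\alpha},
$$
and $H_{d,2\alpha}\ge1$. ∎

### 4.3 Asymptotic behavior

The next theorem optimizes over all constant step-sizes. It is proved in Appendix B.

**Theorem 4.3 (Scaling for exact sign descent).** *Under Assumption 2.2, the following hold as $d\to\infty$.*

1. *If $\alpha<1/2$, $T\to\infty$ and $T^2/d\to0$, then*
$$r_d^{\rm sign}(T)\sim\big(\tfrac\alpha{1-\alpha}\big)^{2\alpha}(3T^2)^{-(1-2\alpha)}.$$
2. *If $\alpha=1/2$ and $2\log T/\log d\to\tau\in[0,1]$, then $r_d^{\rm sign}(T)\to1-\tau$.*
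3. *If $\alpha>1/2$, $T\to\infty$ is even and $T/d^\alpha\to\tau\in[0,\infty)$, then*
$$r_d^{\rm sign}(T)\sim\frac{\kappa_\alpha(\tau)}{\zeta(2\alpha)}\,T^{-(2-1/\alpha)},$$
*and the step-size $\eta=\pi_1/T$ attains this rate.*
4. *If $\alpha>1/2$, $T$ is odd and $T/\sqrt d\to\tau\in(0,\infty)$, then*
$$r_d^{\rm sign}(T)\to\frac1{\zeta(2\alpha)}\min_{u\ge0}\Big[\sum_{k\ge1}(k^{-\alpha}-u)_+^2+\frac{u^2}{\tau^2}\Big].$$
*If instead $T/\sqrt d\to0$, the limit is $1$.*

In case 1, the surrogate gives $4T^2$ in place of $3T^2$. In case 4, the limit equals $1/(\zeta(2\alpha)(1+\tau^2))$ once $\tau^2\ge1/(2^\alpha-1)$. The $\sqrt{d/\varepsilon}$ law therefore describes odd horizons, and stopping at an even step avoids it.

Say that one method is *faster* than another if the ratio of their iteration counts tends to $0$ as $d\to\infty$ and then $\varepsilon\to0$.

**Corollary 4.4.** *Constant-step SD is faster than GD with step-size $1/\pi_1$ for every $\alpha>0$. It is faster than the best gradient-span method if and only if $\alpha<(1+\sqrt5)/2$ and $\alpha\ne1/2$.*

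*Proof.* We compare the entries of the table in Section 1.2. For $\alpha\le1$ with $\alpha\ne1/2$, only SD has a count that is bounded in $d$. For $\alpha=1/2$, the exponents of $d$ are $(1-\varepsilon)/2$ for SD, $1/2$ for constant-step GD and $1/5$ for the best gradient-span method. For $\alpha>1$, we always have $2\alpha-1>\alpha-1$, while $2\alpha-1>(\alpha+2)(\alpha-1)$ is equivalent to $\alpha^2-\alpha-1<0$. ∎

## 5 Conclusion

Under Zipf's law, the gap between sign descent and gradient descent on the bigram model is wider than the earlier laws suggest, and tuning does not close it. Every gradient-span method needs a number of steps that grows as a power of the vocabulary size. Sign descent needs a number that does not grow at all.

These results have limitations. The optimal schedule cancels individual eigenvalues, so it assumes exact arithmetic and is best read as a limit on what tuning can achieve. The even-horizon rate of SD uses exact gradients and the zero initialization. We assume an exact power law and report no experiments, so we do not account for the $\sqrt d$ fit that Kunstner and Bach obtain on real text. We do not treat SD with momentum, gradient noise, or the cross-entropy loss.

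## References

- O. Axelsson and G. Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48.
- B. Beckermann and A. Kuijlaars (2001). Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.* 39.
- A. Benhaim, F. Bach and F. Kunstner (2026). The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
- L. Chen, Z. Liu, W. He and B. Dong (2026). Iteris: agentic research loops for computational mathematics. arXiv:2606.02484.
- L. de Branges (1968). *Hilbert Spaces of Entire Functions.* Prentice-Hall.
- P. Dragnev and E. Saff (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72.
- J. Enoch and E. Dohmatob (2026). Exact scaling laws for a random-features bigram model. arXiv:2610.19281.
- I. Gradshteyn and I. Ryzhik (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press.
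- M. Hanke (1996). Asymptotics of orthogonal polynomials and the numerical solution of ill-posed problems. *Numer. Algorithms* 11.
- J. Holt and J. Vaaler (1996). The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.* 83.
- J. Kim, D. Song and C. Yun (2026). Scaling laws of SignSGD in linear regression: when does it outperform SGD? arXiv:2603.02069.
- F. Kunstner and F. Bach (2025). Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt and A. Bietti (2024). Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449.
- D. Lubinsky (2008). Universality limits in the bulk for arbitrary measures on compact sets. *J. Anal. Math.* 106.
- A. Máté, P. Nevai and V. Totik (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* 134.
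- A. Nemirovskiy and B. Polyak (1984). Iterative methods for solving linear ill-posed problems under precise information I, II. *Engineering Cybernetics* 22.
- E. Rakhmanov (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.
- V. Totik (2000). Asymptotics for Christoffel functions for general measures on the real line. *J. Anal. Math.* 81.
- M. Velikanov and D. Yarotsky (2024). Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR* 25. arXiv:2202.00992.
- Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang and L. Wu (2026). When and how SignSGD outperforms SGD: a functional scaling law perspective. arXiv:2611.16560.
- R. Yadav et al. (2025). Provable benefit of SignGD: a minimal model under heavy-tailed class imbalance. arXiv:2512.00763.

# Supplementary Material

Appendix A proves Proposition 3.2 and Theorem 3.1. Appendix B proves Theorem 4.3. Appendix C deduces Theorem 1.1.

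## A Proofs for gradient descent

### A.1 Standard results and notation

We use four classical facts.

**(S1) Paley–Wiener.** If an entire function on $\mathbb C^n$ has exponential type at most $\theta$ and is square integrable on $\mathbb R^n$, its Fourier transform is supported in the ball of radius $\theta$.

**(S2) Weighted point evaluation** (de Branges, 1968, §50; Holt and Vaaler, 1996, §5). For $\omega>-1$ and $F$ entire of exponential type at most $1$,
$$\int_{\mathbb R}|F(x)|^2|x|^{2\omega+1}dx\ge2^{2\omega+2}\,\Gamma(\omega+1)\Gamma(\omega+2)\,|F(0)|^2,$$
with equality for $F(x)=\Gamma(\omega+2)(2/x)^{\omega+1}J_{\omega+1}(x)$.

**(S3) Bessel functions.** For $\tau>0$, $\int_0^\infty\frac{yJ_0(y)^2}{y^2+\tau^2}dy=I_0(\tau)K_0(\tau)$ (Gradshteyn and Ryzhik, 2007, 6.535). The ratio $K_0(\tau)/I_0(\tau)$ equals $\log(2/\tau)-\gamma_{\rm E}+o(1)$ as $\tau\to0$, and is asymptotic to $\pi e^{-2\tau}$ as $\tau\to\infty$. Also $J_0(y)=O(y^{-1/2})$.

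**(S4) Arcsine potential.** The function
$$z\mapsto\int_{-a}^a\frac{\log|z-x|}{\pi\sqrt{a^2-x^2}}\,dx-\log\frac a2$$
is nonnegative on $\mathbb C$ and zero on $[-a,a]$. It equals $\operatorname{Im}\arcsin(z/a)$ for $|z|<a$, $\operatorname{Im}z\ge0$.

Write $\beta=\alpha/2$, $c=c_\alpha$, $g=g_\alpha$, $N=N_t$ and $D=N^{1/\beta}\asymp t^{1+1/\beta}$. We view the square roots of the eigenvalues on three scales:
$$
s_k=k^{-\beta},\qquad w_k=Ns_k=(k/D)^{-\beta},\qquad z_k=w_k/t=c\,(k/t)^{-\beta}.
$$
Let $\mathcal P_t$ be the set of real even polynomials $P$ of degree at most $2t$ with $P(0)=1$. Substituting $P(s)=p(s^2)$ in (2) gives
$$
N^{2-2/\alpha}S_d(t)=\min_{P\in\mathcal P_t}\int P(w/N)^2\,d\mu_t(w),\qquad\mu_t=\frac1D\sum_{k\le d}w_k^2\,\delta_{w_k}.\tag{4}
$$
Until Section A.4, we work along a fixed admissible sequence. Then $w_d\to\tau$, and $d/D$ is bounded below. Set
$$d\mu=\beta^{-1}w^{1-1/\beta}\,\mathbf 1_{w>\tau}\,dw.$$
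The letter $C$ denotes constants independent of $t$, and $\operatorname{sinc}x=\sin(x)/x$.

**Lemma A.1 (Sums and integrals).** *Let continuous real functions $F_t$ converge to $F$ locally uniformly on $\mathbb R$. Then $\liminf\int F_t^2d\mu_t\ge\int F^2d\mu$. If also $|F_t(w_k)|\le C/w_k$ for all $k$, then $\int F_t^2d\mu_t\to\int F^2d\mu$.*

*Proof.* On a compact subinterval of $(0,\infty)$, the integrals against $\mu_t$ are Riemann sums in $v=k/D=w^{-1/\beta}$, and they converge to the integral against $\mu$. This gives the first claim.

For the second, the range $w\ge R$ contributes at most $C^2\,\#\{k:w_k\ge R\}/D\le C^2R^{-1/\beta}$. If $\tau>0$, there is eventually no mass near $0$. If $\tau=0$, then $\alpha>1$ and
$$\mu_t((0,a])\le a^2/D+\int_{a^{-1/\beta}}^\infty v^{-\alpha}dv,$$
which is small for small $a$. ∎

We now define the measure that describes the roots. Put $b=cg^\beta=2/(1+\beta)$. Let $\nu$ be twice the average, over $u\in(0,1)$, of the arcsine laws on $[-bu^{-\beta},bu^{-\beta}]$. It is symmetric, has mass $2$, and has density
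$$
\rho(x)=\frac2\pi\int_0^1\frac{\mathbf 1\{bu^{-\beta}>|x|\}}{\sqrt{b^2u^{-2\beta}-x^2}}\,du .
$$
The points $\pm z_k$, each with mass $1/t$, have limiting density $\sigma(x)=\beta^{-1}c^{1/\beta}|x|^{-1-1/\beta}$. Let
$$U(z)=\int\log|z-x|\,d\nu(x),\qquad G(z)=U(z)-U(0).$$

**Lemma A.2 (Equilibrium measure).**

1. *We have $0<\rho\le\sigma$, with $\rho=\sigma$ on $|x|\ge b$. The density $\rho$ is bounded, is continuous at $0$, and has $\rho(0)=1/\pi$.*
2. *The function $G$ is continuous, nonnegative, and zero on $[-b,b]$. For $|z|<b$ and $\operatorname{Im}z\ge0$, we have $G(z)=\operatorname{Im}A(z)$, where $A$ is analytic on $|z|<b$ and $A(z)=z+O(z^3)$.*

*Proof.* Let $x>0$. Extending the integral that defines $\rho(x)$ to all $u>0$ can only increase it, and does not change it if $x\ge b$. With $u=(b/x)^{1/\beta}v$, the extended integral becomes
$$
\frac2\pi\,c^{1/\beta}x^{-1-1/\beta}\,g\int_0^1\frac{v^\beta\,dv}{\sqrt{1-v^\alpha}} .
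$$
The product of $g$ and the last integral is $\alpha^{-2}B(\frac1\alpha,\frac12)B(\frac1\alpha+\frac12,\frac12)=\pi/\alpha$, where $B$ is the Beta function. So the extended integral equals $\sigma(x)$.

The density is nondecreasing on $[0,b]$, hence bounded by $\sigma(b)$. It is continuous at $0$ by dominated convergence. The identity $2\int_0^1u^\beta du/b=1$ gives $\rho(0)=1/\pi$.

The potential $U$ is continuous, because $\rho$ is bounded and $\nu$ has a finite logarithmic moment. The rest of part 2 follows from (S4) and Fubini's theorem, with $A(z)=2\int_0^1\arcsin(zu^\beta/b)\,du$. ∎

### A.2 The lower bound

We first bound a polynomial off the spectrum by its values on the spectrum.

**Lemma A.3 (Growth).** *Let $q_t$ be even polynomials of degree at most $2t$ with $\max_{k\le\min(d,D)}|q_t(z_k)|\le e^{o(t)}$. Then $|q_t(z)|\le e^{tG(z)+o(t)}$ uniformly on $|z|\le b$.*

*Proof.* **Choice of nodes.** Let $n=t+1+\lceil\sqrt t\,\rceil$. For $1\le j\le t+1$, define $x_j>0$ by $\nu([x_j,\infty))=j/n$, and set
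$$a_j=n\int_{x_j}^\infty\sigma=n(c/x_j)^{1/\beta},\qquad k_j=\lceil a_j\rceil,\qquad y_j=z_{k_j}.$$
Since $\rho\le\sigma$, we have $a_j\ge j$ and $\Delta_j:=a_{j+1}-a_j\ge1$.

Since $\rho$ is bounded, $x_j-x_{j+1}\ge1/(Ct)$ and $x_{t+1}\ge1/(C\sqrt t)$. The last bound gives $k_j=O(t^{1+1/(2\beta)})=o(D)$. So the hypothesis applies at every point of $Y=\{\pm y_j\}$.

We have $k_j\le2a_j$ and $k_{j+1}-k_j\ge\lfloor\Delta_j\rfloor\ge\Delta_j/2$. Therefore
$$
k_j^{-\beta}-k_{j+1}^{-\beta}\ge\beta\int_0^{\Delta_j/2}(2a_j+4v)^{-\beta-1}dv=2^{-\beta-2}\big(a_j^{-\beta}-a_{j+1}^{-\beta}\big).
$$
This gives $y_j-y_{j+1}\ge(x_j-x_{j+1})/C$. Also $y_{t+1}\ge x_{t+1}/C$. Thus the $2t+2$ points of $Y$ are $a_0/t$-separated, for some constant $a_0>0$.

Next, $y_j=(t/n)^\beta(a_j/k_j)^\beta x_j\le x_j$, and $y_j/x_j\to1$ uniformly over $j\ge\sqrt t$. So $\nu_t=t^{-1}\sum_{y\in Y}\delta_y$ converges weakly to $\nu$. For $R\ge1$, the bound $y_j\le x_j$ also gives
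$$\int_{|x|>R}\log|x|\,d\nu_t\le\frac nt\int_{|x|>R}\log|x|\,d\nu.\tag{5}$$
We now estimate the products in Lagrange's formula,
$$q_t(z)=\sum_{y\in Y}q_t(y)\prod_{y'\ne y}\frac{z-y'}{y-y'}.$$

**Numerators.** For $\delta\in(0,1)$,
$$\sum_{y'\ne y}\log|z-y'|\le t\int\log\max(|z-x|,\delta)\,d\nu_t(x)-\log\delta.$$
By weak convergence, (5) and equicontinuity in $z$, the integral converges uniformly on $|z|\le b$ to the same integral against $\nu$. That limit is at most $U(z)+2\delta\|\rho\|_\infty$. As $\delta$ is arbitrary, the numerators are at most $e^{tU(z)+o(t)}$ in modulus, uniformly in $y$ and $z$.

**Denominators.** For $R>4$, let $\ell(x)=\log\min(\max(|x|,\delta),R)$. By separation,
$$
\sum_{y'\ne y}\log|y-y'|\ge t\int\ell(y-x)\,d\nu_t(x)-2\sum_{1\le i\le\delta t/a_0}\log\frac{\delta t}{a_0i},
$$
and the last sum is at most $\delta t/a_0$. Since $\ell$ is bounded and Lipschitz, $\int\ell(y-x)\,d(\nu_t-\nu)(x)\to0$ uniformly in $y\in\mathbb R$. It remains to bound $\int\ell(y-x)\,d\nu(x)$ from below.

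- For $|y|\le R/2$, it is at least $U(y)-\int\log^+(2|x|/R)\,d\nu(x)$, and $U(y)\ge U(0)$.
- For $|y|>R/2$, it is at least $\nu([-R/4,R/4])\log(R/4)-2\|\rho\|_\infty$.

Letting $R\to\infty$ and $\delta\to0$, the denominators are at least $e^{tU(0)-o(t)}$ in modulus, uniformly in $y$. Summing the $2t+2$ terms proves the lemma. ∎

The next lemma removes the factor $e^{o(t)}$ near the origin.

**Lemma A.4 (Compactness).** *Let $F_t$ be real even polynomials of degree at most $2t$ with $\int F_t^2d\mu_t\le C$. Then a subsequence converges locally uniformly on $\mathbb C$. Its limit satisfies $|F(w)|\le M(1+|w|)^me^{|\operatorname{Im}w|}$ for some $M$, where $m=\lceil1/\alpha\rceil$.*

*Proof.* For $k\le\min(d,D)$ we have $w_k\ge1$, so $F_t(w_k)^2\le CD$. Lemma A.3, applied to $q_t(z)=F_t(tz)$, gives
$$|F_t(w)|\le e^{tG(w/t)+o(t)}\qquad(|w|\le bt).\tag{6}$$
Define
$$
Q_t(w)=F_t(w)\Big(1-\frac{w^2}{b^2t^2}\Big)^t,\qquad M_t=\max\Big(1,\ \max_{x\in[-bt,bt]}\frac{|Q_t(x)|}{|x+i|^m}\Big).
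$$

**A local bound.** Fix $0<\delta\le b/2$. The function
$$\log|Q_t(w)|-m\log|w+i|-\operatorname{Im}w-\log M_t$$
is subharmonic on the upper half-disc of radius $\delta t$. It is nonpositive on the diameter. On the arc it is at most $(C\delta^2+o(1))t$, by (6) and Lemma A.2, with $C$ independent of $\delta$.

At the point $w=\delta t\,\xi$, the harmonic measure of the arc is $\frac2\pi\arctan\frac{2\operatorname{Im}\xi}{1-|\xi|^2}$. This is at most $2\operatorname{Im}\xi$ when $|\xi|\le1/2$. The maximum principle and complex conjugation give
$$
|Q_t(w)|\le M_t(1+|w|)^m\exp\big((1+2C\delta+o(1))\,|\operatorname{Im}w|\big)\qquad(|w|\le\delta t/2),\tag{7}
$$
where the $o(1)$ term does not depend on $w$.

**The sequence $M_t$ is bounded.** Suppose that $M_t\to\infty$ along a subsequence, and let $x_t\ge0$ attain the inner maximum. Since $G=0$ on $[-b,b]$, (6) gives
$$1\le|Q_t(x_t)|\le\exp\big(o(t)-x_t^2/(b^2t)\big).$$
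Hence $x_t=o(t)$.

By (7), the functions $f_t(w)=Q_t(x_t+w)/(M_t|x_t+i|^m)$ are locally bounded on $\mathbb C$. By Montel's theorem, a subsequence converges to an entire function $f$ with $|f(0)|=1$. Choose a compact interval $I\subset(\tau+1,\infty)$ of positive length on which $f$ has no zero. For large $t$,
$$|F_t|\ge|Q_t|\ge M_t(1+x_t)^m/C\quad\text{on }x_t+I.$$

The indices $k$ with $w_k\in x_t+I$ are the integers in an interval of length
$$\asymp D(1+x_t)^{-1-1/\beta}\asymp\big(t/(1+x_t)\big)^{1+1/\beta}\to\infty.$$
They all satisfy $k\le d$ for large $t$, because $w_d\to\tau$. So $\mu_t(x_t+I)\asymp(1+x_t)^{1-1/\beta}$. Since $2m\ge1/\beta$, we get $\int F_t^2d\mu_t\ge M_t^2/C\to\infty$, a contradiction.

**The limit.** By (7) and Montel's theorem, a subsequence of $Q_t$ converges locally uniformly. The limit inherits (7) for every $\delta$, which gives the stated bound. Finally, $(1-w^2/(bt)^2)^t\to1$ locally uniformly, so $F_t$ has the same limit. ∎

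### A.3 The upper bound

**Lemma A.5 (Oscillating polynomials).** *Let $\theta\in(0,1)$ and $\gamma>\theta^{1/(1+\beta)}$. For large $t$ there are $R_t\in\mathcal P_{\lfloor\gamma t\rfloor}$ such that $|R_t(s_k)|\le1$ for all $k\ge1$, and $R_t(w/N_t)\to\cos\theta w$ locally uniformly on $\mathbb R$.*

*Proof.* Fix $\delta>0$. The points $z_k\ge b$ are those with $k\le t/g$. By Lemma A.2, $\nu([0,b])=1-1/g$. Choose $t-\lfloor t/g\rfloor$ points $\xi_j\in[0,b]$ such that $t^{-1}\sum_j\delta_{\xi_j}\to\nu|_{[0,b]}$ weakly. For a small fixed $y>0$, define the polynomial of degree $2t$
$$
Z_t(z)=\prod_{k\le t/g}\Big(1-\frac{z^2}{z_k^2}\Big)\prod_j\Big(1-\frac z{\xi_j+iy}\Big)\Big(1-\frac z{-\xi_j+iy}\Big).
$$
For real $x$, we have $Z_t(-x)=\overline{Z_t(x)}$.

**The limiting potential.** Split $U=U_{\rm in}+U_{\rm out}$ into the potentials of $\nu$ on $[-b,b]$ and on its complement. For $x\in[-b,b]$, set
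$$
V_y(x)=U_{\rm in}(x+iy)-U_{\rm in}(iy),
$$
$$
V_{\rm out}(x)=U_{\rm out}(x)-U_{\rm out}(0)=\int_0^{1/g}\log\Big(1-\frac{x^2}{b^2}(gu)^\alpha\Big)du .
$$
Then $V_0+V_{\rm out}=G=0$.

By continuity of $U_{\rm in}$, $V_y\to V_0$ uniformly on $[-b,b]$ as $y\to0$. On $\{|z|<b,\ \operatorname{Im}z\ge0\}$, the function $U_{\rm in}$ agrees with $U(0)+\operatorname{Im}A-U_{\rm out}$, which is harmonic on the whole disc. So the convergence also holds in $C^2([-b/2,b/2])$. Since $V_y-V_0$ is even and vanishes at $0$, all small enough $y$ satisfy
$$V_y(x)+V_{\rm out}(x)\le\frac{\delta x^2}{2b^2}\qquad(|x|\le b).\tag{8}$$

**Discretization.** The integrand defining $V_{\rm out}$ decreases in $u$. By concavity of the logarithm, its absolute value is at most $(x/b)^2\,|\log(1-(gu)^\alpha)|$. Comparing the sum with the integral, the logarithm of the first product in $Z_t(x)$ is at most $tV_{\rm out}(x)+O(\log t)\,x^2$.

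For the second product, consider
$$\log\Big|1-\frac x{\xi+iy}\Big|+\log\Big|1-\frac x{-\xi+iy}\Big|.$$
This function is smooth in $(x,\xi)$, even in $x$, and zero at $x=0$. Its quotient by $x^2$ is therefore continuous on $[-b,b]\times[0,b]$. By weak convergence, the log-modulus of the second product is $tV_y(x)+o(t)x^2$, uniformly in $x$.

With (8), we get $|Z_t(x)|\le e^{\delta tx^2/b^2}$ on $[-b,b]$ for large $t$. Hence
$$\tilde Z_t(z)=Z_t(z)\,(1-z^2/b^2)^{\lceil\delta t\rceil}$$
has modulus at most $1$ on $[-b,b]$ and vanishes at every $z_k\ge b$.

**The local limit.** Expanding the logarithms and using the symmetry of $\nu$, we find that $\tilde Z_t(w/t)\to e^{i\theta_yw}$ locally uniformly, where
$$\theta_y=\int_{-b}^b\frac{y\,\rho(\xi)}{\xi^2+y^2}\,d\xi.$$
As $y\to0$, $\theta_y\to\pi\rho(0)=1$.

Let $\tilde R_t(s)$ be the even part of $\tilde Z_t(N_ts/t)$, which is its real part for real $s$. It belongs to $\mathcal P_{t+\lceil\delta t\rceil}$, is bounded by $1$ at every $s_k$, and satisfies $\tilde R_t(w/N_t)\to\cos\theta_yw$.

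Finally, choose $\delta$ and then $y$ so small that $\gamma'=(\theta/\theta_y)^{1/(1+\beta)}$ satisfies $(1+\delta)\gamma'<\gamma$. Since $N_{\lfloor\gamma't\rfloor}/N_t\to\theta/\theta_y$, the polynomials $R_t=\tilde R_{\lfloor\gamma't\rfloor}$ have the required properties. ∎

**Lemma A.6 (Localizing polynomials).** *For $n\ge1$ there is $B_n\in\mathcal P_{2n}$ with $|B_n(s_k)|\le\min\big(1,1/(n^{1+\beta}s_k)\big)$ for all $k\ge1$. For $\delta>0$, $B_{\lfloor\delta t\rfloor}(w/N_t)\to\operatorname{sinc}(2\delta^{1+\beta}w/c)$ locally uniformly on $\mathbb R$.*

*Proof.* With $\sin\varphi=s/s_n$, take
$$B_n(s)=\frac{\sin((2n+1)\varphi)}{(2n+1)\sin\varphi}\prod_{k<n}\Big(1-\frac{s^2}{s_k^2}\Big).$$
The first factor is an even polynomial of degree $2n$ in $s$. On $(0,s_n]$, its modulus is at most $\min\big(1,s_n/((2n+1)s)\big)$. The product vanishes at $s_k$ for $k<n$, and lies in $[0,1]$ on $[0,s_n]$. At $s=w/N_t$ and $n=\lfloor\delta t\rfloor$, the product is $1+O(1/t)$ and $(2n+1)\varphi\to2\delta^{1+\beta}w/c$. ∎

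**Proof of Proposition 3.2.** For the lower bound, take minimizers $P_t$ in (4) along a subsequence that attains the lower limit. We may assume that this limit is finite. By Lemma A.4, a further subsequence of $P_t(\cdot/N)$ converges to some $F\in\mathcal E$. By Lemma A.1, the lower limit is at least $\int F^2d\mu\ge\frac2\alpha\Lambda_\alpha(\tau)$.

For the upper bound, fix $F\in\mathcal E$ with $\int F^2d\mu<\infty$, and fix $\theta\in(0,1)$. Choose an integer $q$ large and then $a>0$ small, so that
$$F_1(w)=F(\theta w)\operatorname{sinc}(aw)^q$$
is $O(w^{-2})$ on $\mathbb R$ and has type at most $\theta'=\theta+qa<1$. By (S1),
$$F_1(w)=\int_0^{\theta'}f(\xi)\cos(\xi w)\,d\xi,$$
where $f$ is real and continuous and $\int_0^{\theta'} f=1$.

Partition $[0,\theta']$ into finitely many intervals. Let $\theta_j$ be their right endpoints and $f_j$ the integrals of $f$ over them. Fix $\gamma$ with $(\theta')^{1/(1+\beta)}<\gamma<1$, and let $\delta=(1-\gamma)/2$. With $R_t^{(j)}$ given by Lemma A.5 for the frequency $\theta_j$, set
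$$P_t=B_{\lfloor\delta t\rfloor}\sum_jf_jR_t^{(j)}\in\mathcal P_t.$$
Then $|P_t(s_k)|\le C/w_k$, so Lemma A.1 bounds the upper limit of (4) by
$$\int\Big(\sum_jf_j\cos\theta_jw\Big)^2\operatorname{sinc}(2\delta^{1+\beta}w/c)^2\,d\mu(w).$$
The cosine sum is bounded by $\int|f|$, and the $\operatorname{sinc}^2$ factor is $\mu$-integrable. Refining the partition, dominated convergence bounds the upper limit by
$$
\int F_1^2\,d\mu\le\int F(\theta w)^2d\mu=\frac2\alpha\,\theta^{2/\alpha-2}\int_{\theta\tau}^\infty F(w)^2w^{1-2/\alpha}dw.
$$
Let $\theta\to1$ and take the infimum over $F$. ∎

### A.4 The three regimes

**Lemma A.7.** *For $\tau>0$, $\Lambda_1(\tau)=K_0(\tau)/I_0(\tau)$.*

*Proof.* For $F\in\mathcal E$, the function $\Phi(y)=F(\sqrt{y^2+\tau^2})$ is even and entire, has type at most $1$, and satisfies $\Phi(\pm i\tau)=1$. A change of variable gives
$$\int_\tau^\infty F(w)^2\,\frac{dw}w=\int_0^\infty\Phi(y)^2\frac{y\,dy}{y^2+\tau^2}.$$
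The choice $\Phi_0=J_0/I_0(\tau)$ corresponds to $J_0(\sqrt{w^2-\tau^2})/I_0(\tau)\in\mathcal E$. By (S3), it gives the value $K_0(\tau)/I_0(\tau)$.

Take any other $\Phi$ with a finite value, and let $\Xi(y)=(\Phi(y)-\Phi_0(y))/(y^2+\tau^2)$. This function is even and entire, has type at most $1$, and satisfies
$$\int_0^\infty\Xi(y)^2(y^2+\tau^2)\,y\,dy<\infty.$$
By Cauchy–Schwarz, $\int_0^\infty|\Xi(y)|\,y^{1/2}dy<\infty$. So
$$\hat\Xi(a)=\int_0^\infty\Xi(y)J_0(ay)\,y\,dy$$
is continuous for $a>0$.

Up to a constant, $\hat\Xi$ is the Fourier transform of the radial function $\Xi(|x|)\in L^2(\mathbb R^2)$. Because $\Xi$ is even, this radial function extends to an entire function of type at most $1$ on $\mathbb C^2$. By (S1), $\hat\Xi(a)=0$ for $a>1$, and by continuity $\hat\Xi(1)=0$. Thus $\Phi-\Phi_0$ is orthogonal to $\Phi_0$ for the weight $y/(y^2+\tau^2)$, and $\Phi_0$ is optimal. ∎

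**Proof of Theorem 3.1.**

**For $\alpha>1$.** By (S2) with $\omega=-1/\alpha$,
$$\Lambda_\alpha(0)=2^{1-2/\alpha}\,\Gamma(1-\tfrac1\alpha)\,\Gamma(2-\tfrac1\alpha).$$
The result follows from Proposition 3.2 and $H_{d,\alpha}\to\zeta(\alpha)$.

**For $\alpha<1$.** The limit follows from Proposition 3.2 and $H_{d,\alpha}\sim d^{1-\alpha}/(1-\alpha)$. The test function $\cos(\sqrt{w^2-\tau^2})/\cosh\tau$ gives $r(\tau)\le(\cosh\tau)^{-2}\le4e^{-2\tau}$.

For the lower bound, let $F\in\mathcal E$ and $m=\lceil1/\alpha\rceil$. The function $\tilde F(w)=F(w)\operatorname{sinc}(w/\tau)^m$ has type at most $1+m/\tau$. For $w\ge\tau$, it satisfies $\tilde F(w)^2\le F(w)^2(\tau/w)^{2/\alpha-2}$. Rescaling $\tilde F$ to type $1$ gives
$$
\tau^{2/\alpha-2}\int_\tau^\infty F^2\,w^{1-2/\alpha}dw\ge\int_\tau^\infty\tilde F^2\,\frac{dw}w\ge\Lambda_1(\tau+m).
$$
By Lemma A.7 and (S3), the right side is at least a positive constant times $e^{-2\tau}$.

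**For $\alpha=1$.** Here $g=2$ and $D=N^2=8t^3/9$. It suffices to treat sequences with $t\to\infty$ along which $\tau_t=N/\sqrt d$ converges in $[0,\infty]$.

A limit in $(0,\infty)$ is covered by Proposition 3.2 and Lemma A.7. If $\tau_t\to\infty$, monotonicity of $S_d(t)$ in $d$ gives $\limsup S_d(t)\le2\Lambda_1(\tau)$ for every $\tau>0$. Both sides of the claim then tend to $0$. It remains to treat $\tau_t\to0$.

For a real even polynomial $P$ of degree at most $2t$, let $\|P\|^2=\sum_{k\le D}k^{-1}P(s_k)^2$. For all large $t$ and all such $P$,
$$\max_{w\in\mathbb C,\ |w|\le2}|P(w/N)|\le C\|P\|.$$
Otherwise there would be a sequence with $\|P_t\|\le1$ and maxima tending to infinity, contradicting Lemma A.4 with $d=\lfloor D\rfloor$.

If $P\in\mathcal P_t$, then $P-1$ vanishes to second order at $0$. Since $w_k^2=D/k$, the Schwarz lemma gives
$$|P(s_k)-1|\le C(1+\|P\|)\,D/k\qquad(k\ge D).\tag{9}$$

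Let $d\ge D$, and let $P$ attain $S_d(t)$. By (9) and $P^2\ge1-2|P-1|$,
$$S_d(t)\ge\|P\|^2+\log(d/D)-C(1+\|P\|).$$
On the other hand, Lemma A.6 with $n=\lfloor t/2\rfloor$ gives
$$S_d(t)\le\sum_{k\le d}k^{-1}\min(1,k/n^3)\le\log(d/D)+C.$$
So $\|P\|\le C$, uniformly in $d\ge D$.

Now let $d\ge d'\ge D$. By (9), the minimizers for $d$ and for $d'$ both satisfy
$$\sum_{d'<k\le d}k^{-1}P(s_k)^2=\log(d/d')+O(D/d').$$
Using each as a competitor in the other problem gives
$$S_d(t)=S_{d'}(t)+\log(d/d')+O(D/d').$$
Fix $\tau\in(0,1)$ and take $d'=\lceil D/\tau^2\rceil$. By Proposition 3.2,
$$S_d(t)+2\log\tau_t=2\Lambda_1(\tau)+2\log\tau+O(\tau^2)+o(1).$$
Letting $\tau\to0$ and using (S3), the left side tends to $2\log2-2\gamma_{\rm E}$. So does $2K_0(\tau_t)/I_0(\tau_t)+2\log\tau_t$, which proves the claim. ∎

## B Proofs for sign descent

Write $x_k=k^{-\alpha}/h$ and $E=E_d(T,h)$. Proposition 4.1 gives
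$$
e_T(x)\ge\operatorname{dist}(x,\mathbb Z)\ \text{ for all }x>0,\qquad e_T(x)\le1\ \text{ for }x\le T.\tag{10}
$$
In particular, a rank with $x_k\le1/2$ contributes at least its initial error $k^{-2\alpha}$ to $E$.

To bound the infimum over $h$ from below, we take an arbitrary sequence of step-sizes. We pass to subsequences on which the parameters introduced below converge in $[0,\infty]$.

### B.1 Scaling of sign descent for $\alpha=1/2$

Take $h=d^{-1/2}$. The ranks with $x_k>T$ are those with $k<d/T^2$, and each contributes at most $1/k$. The others contribute at most $dh^2=1$ in total. So $E\le\log^+(d/T^2)+2$.

Now take any $h$ and any $R>1$. A rank with $x_k\ge RT$ or $x_k\le1/2$ contributes at least $(1-1/R)^2/k$. The other ranks lie in an interval whose endpoints have ratio $4R^2T^2$. Hence
$$E\ge(1-1/R)^2\big(H_{d,1}-1-\log(4R^2T^2)\big).$$
Divide both bounds by $H_{d,1}$, let $d\to\infty$, and then let $R\to\infty$. This proves case 2 of Theorem 4.3. ∎

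### B.2 Scaling of sign descent for $\alpha<1/2$

Define $p>0$ by $Th=(pd/T^2)^{-\alpha}$, and let $\xi=x_d=p^\alpha T^{1-2\alpha}$. The ranks with $x_k\ge T$ are those with $k\le pd/T^2$. We call them the head, and we study
$$\tilde E=E\,(T^2/d)^{1-2\alpha}.$$

**The head.** If $p\to p_0\in(0,\infty)$, then $pd/T^2\to\infty$. By a Riemann sum, the contribution of the head to $\tilde E$ tends to $\chi\, p_0^{1-2\alpha}$, where
$$\chi=\int_0^1(v^{-\alpha}-1)^2dv=\frac{2\alpha^2}{(1-\alpha)(1-2\alpha)}.$$
This contribution increases with $p$, so $\tilde E\to\infty$ if $p\to\infty$.

**The oscillating ranks.** Suppose that $p$ is bounded and $\xi\to\infty$. Then $\xi=o(d)$, and the head has $o(d)$ ranks. The other ranks contribute $p^{-2\alpha}d^{-1}\sum e_T(x_k)^2$ to $\tilde E$.

Fix $a\in(0,1)$. The values $x_k$ with $k\ge ad$ are distinct and at most $\xi a^{-\alpha}$, so only $o(d)$ of them are integers. The function $v\mapsto\psi(\xi v^{-\alpha}-T)^2$ is $O(\xi)$-Lipschitz on $[a,1]$. Therefore
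$$
\frac1d\sum_{ad\le k\le d}e_T(x_k)^2=\int_a^1\psi(\xi v^{-\alpha}-T)^2dv+o(1)\to\frac{1-a}3 .
$$
The last step substitutes $y=v^{-\alpha}$ and uses that the periodic function $\psi^2$ has mean $1/3$. By (10), the remaining ranks outside the head add at most $a$ to this average. So the oscillating ranks contribute $p^{-2\alpha}(1/3+o(1))$ to $\tilde E$.

**Large step-sizes.** If $\xi\to\xi_0<\infty$, then (10) gives
$$
\liminf\frac E{d^{1-2\alpha}}\ge\int_{1/2}^1\xi_0^{-2}\operatorname{dist}(\xi_0v^{-\alpha},\mathbb Z)^2\,dv>0,\tag{11}
$$
where the integrand is read as $v^{-2\alpha}$ if $\xi_0=0$. In this case $\tilde E\to\infty$.

**Optimization.** We have shown that $\tilde E\to\infty$ if $p\to0$ or $p\to\infty$. If $p\to p_0\in(0,\infty)$, then $\tilde E\to\chi p_0^{1-2\alpha}+p_0^{-2\alpha}/3$. This limit is smallest at $p_0=(1-\alpha)/(3\alpha)$, where it equals $p_0^{-2\alpha}/(3(1-2\alpha))$. Dividing by $H_{d,2\alpha}\sim d^{1-2\alpha}/(1-2\alpha)$ proves case 1. ∎

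### B.3 Scaling of sign descent for $\alpha>1/2$

Here $H_{d,2\alpha}\to\zeta(2\alpha)$. Put $u=Th$.

**Even horizons.** Let $L=h^{-1/\alpha}$, so that $x_k=(k/L)^{-\alpha}$ and
$$T^{2-1/\alpha}E=u^{2-1/\alpha}\cdot\frac1L\sum_{k\le d}e_T(x_k)^2.$$

For $u=1$, we have $e_T(x_k)\le\psi(x_k)$ for all $k$. The resulting Riemann sum is dominated by the decreasing integrable function $\min(1,v^{-2\alpha})$. It converges to
$$\int_0^{\tau^{-1/\alpha}}\psi(v^{-\alpha})^2dv=\kappa_\alpha(\tau),$$
where the upper endpoint is $\infty$ if $\tau=0$. This is the upper bound. For the lower bound, let $u\to u_0$.

- If $u_0<1$, the first rank alone gives $E\ge(1-u)^2$. So $T^{2-1/\alpha}E\to\infty$.
- If $1\le u_0<\infty$, then $x_d\to\tau/u_0$. Fix $a>0$. For $k\ge aL$ and large $T$, we have $x_k\le a^{-\alpha}<T$. Thus $e_T(x_k)=\psi(x_k)$ for all but at most $a^{-\alpha}$ of these ranks. Taking Riemann sums and then $a\to0$ gives
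$$\liminf T^{2-1/\alpha}E\ge u_0^{2-1/\alpha}\kappa_\alpha(\tau/u_0)\ge\kappa_\alpha(\tau).$$
- If $u_0=\infty$, fix a small $a>0$. Eventually the ranks with $aT^{1/\alpha}\le k\le2aT^{1/\alpha}$ satisfy $k\le d$ and $x_k\le1/2$. So $\liminf T^{2-1/\alpha}E\ge\int_a^{2a}v^{-2\alpha}dv$, which tends to infinity as $a\to0$.

This proves case 3.

**Odd horizons.** Again let $u\to u_0$. The ranks with $x_k\ge T$ contribute $\sum_{k\le d}(k^{-\alpha}-u)_+^2$ to $E$. By dominated convergence, this tends to $\sum_{k\ge1}(k^{-\alpha}-u_0)_+^2$.

The other ranks contribute at most $dh^2=u^2d/T^2$. If $u_0>0$, then for each $a>0$ we have $x_k=O(d^{1/2-\alpha})\to0$ uniformly over $k\ge ad$. For these ranks $e_T(x_k)=1-x_k\to1$, so the contribution is $(1+o(1))u^2d/T^2$.

For $\tau>0$, it follows that
$$E\to\sum_{k\ge1}(k^{-\alpha}-u_0)_+^2+u_0^2/\tau^2$$
for every $u_0\in[0,\infty]$, and we minimize over $u_0$.

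For $\tau=0$, we get $E\to\infty$ if $u_0>0$, and $\liminf E\ge\zeta(2\alpha)$ if $u_0=0$. Letting $h\to0$ shows that $r_d^{\rm sign}(T)\le1$. This proves case 4. ∎

**The constant for Zipf's law.** Integrating by parts,
$$
\kappa_1(0)=\int_0^\infty\frac{(\psi^2)'(x)}x\,dx=2+2\sum_{m\ge1}\Big(2-2m\log\frac{2m+1}{2m-1}\Big).
$$
By Stirling's formula,
$$
\sum_{m\le M}m\log\frac{2m+1}{2m-1}=M\log(2M+1)-\log\big((2M-1)!!\big)=M+\frac{1-\log2}2+o(1).
$$
Hence $\kappa_1(0)=2\log2$.

## C Iteration counts as a function of the relative error

We deduce Theorem 1.1. Theorems 3.1 and 4.3 hold along all sequences that satisfy their hypotheses. By a diagonal argument, the dimension-free equivalences therefore also hold when $d\to\infty$ first and the horizon grows afterwards.

**Gradient-span methods.** The error $r_d^{\rm span}(t)$ is nonincreasing in $t$, so it suffices to invert Theorem 3.1.

For $\alpha>1$, we solve $C_\alpha t^{-(\alpha+2)(\alpha-1)/\alpha}=\varepsilon$.

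For $\alpha<1$ and small $\varepsilon$, let $t$ be the least sufficient horizon. The bounds on $r(\tau)$ place every limit point of $N_t/d^{\alpha/2}$ between $\frac12\log(a_\alpha/\varepsilon)$ and $\frac12\log(4/\varepsilon)$. Both are asymptotic to $\frac12\log(1/\varepsilon)$.

For $\alpha=1$, take $t=\lfloor a\,d^{(1-\varepsilon)/3}\rfloor$ with $a>0$. By (3) and $H_{d,1}=\log d+\gamma_{\rm E}+o(1)$,
$$H_{d,1}\big(r_d^{\rm span}(t)-\varepsilon\big)\to\log\frac9{2a^3}-(2+\varepsilon)\gamma_{\rm E}.$$
The limit changes sign at $a^3=\frac92e^{-(2+\varepsilon)\gamma_{\rm E}}$.

**Sign descent.** For $\alpha=1/2$, the two bounds of Section B.1 hold for every $T$ and give the claim directly.

In the other cases, the error need not be monotone in $T$. We first check that $\liminf_{d\to\infty}r_d^{\rm sign}(T)>0$ for each fixed $T$.

- For $\alpha<1/2$, if $x_d\ge2T$, then every rank keeps at least a quarter of its initial squared error. Otherwise (11) applies.
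- For $\alpha>1/2$, if $Th\le1/2$, then the first rank contributes at least $1/4$. Otherwise every rank with $k^\alpha\ge4T$ keeps its initial error.

The least sufficient horizon therefore tends to infinity as $\varepsilon\to0$. For $\alpha<1/2$, we invert case 1 of Theorem 4.3. For $\alpha>1/2$, case 4 excludes odd horizons that stay bounded as $d\to\infty$, and we invert case 3 with $\tau=0$. ∎
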